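# Frequency-Uniform Stability and Sampling of Wasserstein Gibbs Posteriors for Full Waveform Inversion in Smooth Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein losses are used in full waveform inversion (FWI) because they behave well under translations and dilations of a signal. A change of velocity also moves caustics and interference patterns, which those properties do not cover. We estimate, for the wave equation itself, the loss that transports acoustic energy in space and time. On a bounded time interval and in a compact convex class of smooth media, two media at $C^k$ distance $\varepsilon$ produce energy densities with $W_1\le C\varepsilon$ and $W_2^2\le C\varepsilon(\varepsilon+\lambda)$, where $\lambda$ is the mean wavelength. One constant serves all unit-energy initial states in a given ball, and nothing is assumed about the rays. Hence the number of local minima separated by barriers of a given height is bounded independently of frequency. An example shows that this fails for the trace-by-trace loss.

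We prove a converse for small $\lambda$ and three-dimensional media satisfying the Herglotz condition, with sufficiently many point sources and with receivers filling a surrounding shell. On finite-dimensional families the converse is a global Lipschitz bound. There, for a prior density bounded above and below and a data error at most $\lambda$, a Metropolis sampler reaches accuracy $O(\lambda)$ from any starting model in $O(\log(1/\lambda))$ wave solves. The constants depend on the family and are not explicit.

## 1. Introduction

Full waveform inversion estimates a wave speed by comparing simulated and recorded waves. High frequencies give high resolution, but they make the comparison fragile. Once a velocity error delays a wave by half a period, the least-squares loss no longer reflects the size of that error, and local methods may fit the wrong cycle. In the Bayesian setting this produces posteriors that are hard to explore.

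Optimal transport is a widely used remedy. Its main theoretical support is the convexity of the squared Wasserstein distance under translations and dilations [8, 9], with extensions to special velocity models [15]. Motamed and Appelö [17] brought the loss into Bayesian inversion, and Dunlop and Yang [7] studied the resulting Gibbs posteriors on function space and their dependence on the data. For general velocity fields, Dunlop and Yang do not expect unimodality. They do expect, on numerical evidence, that the Wasserstein posterior is much less multimodal than the least-squares one and easier to sample [7, §5].

That expectation concerns dependence on the *medium* as the frequency grows. We study it for the loss that transports the energy density jointly in space and time, and obtain three results.

First, for a compact convex class of smooth media and a bounded time interval, the energy densities of two media $u,u'$ satisfy
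$$W_1(\rho_u,\rho_{u'})\le C\varepsilon,\qquad W_2(\rho_u,\rho_{u'})^2\le C\varepsilon(\varepsilon+\lambda),\qquad \varepsilon=\|u-u'\|_{C^k}.\tag{1.1}$$
This holds for all unit-energy initial states in a given ball, where $\lambda$ is the mean wavelength of the state (Theorem 4.5). Caustics, multiple arrivals and trapped rays are allowed. It follows that the number of deep local minima of the loss is bounded independently of the source and the data (Theorem 4.6). For the trace-by-trace loss of [7] with a strictly convex normalization, this number can grow linearly with frequency (Section 5.1).

Second, this stability does not come from discarding the information about the medium. We consider three-dimensional Herglotz media, which may have caustics and large contrast, probed by finitely many point sources of short wavelength and observed on a surrounding shell. The inverse map is then continuous uniformly in frequency. On finite-dimensional families the transport distance $\mathsf d$ between the data obeys the global estimate
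$$C^{-1}|u-u'|\le \mathsf d(\mathcal G(u),\mathcal G(u'))\le C(|u-u'|+\lambda)\tag{1.2}$$
for wavelets of any shape (Theorem 4.10).

Third, in the setting of (1.2), with a prior density bounded above and below and a data error at most $\lambda$, an explicit Metropolis chain mixes in $O(\log(1/\lambda))$ steps from every starting model. Its target is concentrated within $O(\lambda)$ of the truth (Theorem 4.11).

The closest earlier results come from high-frequency analysis. Malenová, Motamed and Runborg [16] bound parameter derivatives of smoothly weighted quadratic observables of Gaussian beam approximations, uniformly in frequency. Transport distances require nonsmooth weights. For Schrödinger equations, Golse and Paul [12] prove perturbation bounds of Hölder type that are uniform in $\hbar$, under much less regularity than we assume. Cotler and Hernández [6] compare quantum and classical evolutions in Wasserstein distance, with an error of order $\sqrt\hbar$. We compare two waves directly, so that (1.1) vanishes with $\varepsilon$ and resolves the scale $\lambda$ instead of $\sqrt\lambda$. Chen, Ding, Li and Zepeda-Núñez [4] use phase-space intensities to obtain an inverse problem with a good high-frequency limit. Our converse rests on the uniqueness theorems of Stefanov, Uhlmann and Vasy [18, 20].

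Section 2 collects background and Section 3 defines the loss, the posterior and the sampler. Section 4 contains the theorems and their proofs. Two analytic examples are given in Section 5, and Section 6 concludes.

## 2. Background

### 2.1. Wasserstein Distances

For probability measures on a compact metric space, $W_p(\mu,\nu)^p$ is the least expected $p$th power of the distance over all couplings. We have $W_1\le W_2$, and $W_1(\mu,\nu)$ is the supremum of $\int\phi\,d(\mu-\nu)$ over 1-Lipschitz $\phi$. Gluing couplings gives
$$|W_2(\mu,\nu)^2-W_2(\mu',\nu)^2|\le 2\,\mathrm{diam}\cdot W_1(\mu,\mu').\tag{2.1}$$
In $\mathbb R^d$, an optimal coupling for $W_2$ is supported in the subdifferential of a lower semicontinuous convex function. See [21] for these facts.

### 2.2. Acoustic Waves and Their Energy

Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge1$, and let $X$ be the Fréchet space of smooth real functions supported in $\overline\Omega$. The unknown $u\in X$ is the logarithm of the slowness, so the wave speed is $c=e^{-u}$. If $c^{-2}\partial_t^2v=\Delta v$, then $\psi=(p,q)=(c^{-1}\partial_tv,\nabla v)$ solves
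$$\partial_t\psi=L_u\psi,\qquad L_u=\begin{pmatrix}0&-S^*\\ S&0\end{pmatrix},\qquad Sp=\nabla(cp).$$
The group $U_u(t)=e^{tL_u}$ is unitary on $L^2$ and bounded on each $H^s$. It preserves the space $\mathcal H$ of $L^2$ fields whose component $q$ is curl-free.

Write $\|\cdot\|$ for the $L^2$ norm. For $f\in\mathcal H$ with $\|f\|=1$, the energy density
$$\rho_u(t)=|U_u(t)f|^2\,dx$$
is a probability measure. The *mean wavelength* of $f$ is
$$\lambda=\|f\|_{H^{-1/2}}^2=\int(1+|\xi|^2)^{-1/2}|\hat f(\xi)|^2\,d\xi\le 1.$$
Rays are geodesics of $c^{-2}dx^2$. The ray leaving $x$ in direction $\theta$, parametrized by travel time, is $\gamma_u(t;x,\theta)$.

### 2.3. Results from Microlocal Analysis and Ray Geometry

Let $\Psi^j$ denote the classical pseudodifferential operators of order $j$ on $\mathbb R^d$, with symbol estimates uniform in $x$. We write $\equiv$ for equality modulo operators that are bounded between any two Sobolev spaces, and $\hat\xi=\xi/|\xi|$. Besides the standard calculus we use the following results. Their estimates are uniform over bounded sets of symbols.

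**Theorem 2.1** (Egorov; see [19, Ch. 0]). *Let $\Lambda\in\Psi^1$ be scalar and self-adjoint, and let $B\in\Psi^j$. Then $e^{it\Lambda}Be^{-it\Lambda}\equiv B(t)\in\Psi^j$. The principal symbol of $B(t)$ is that of $B$ composed with the time-$t$ Hamiltonian flow of the principal symbol of $\Lambda$.*

**Theorem 2.2** (Calderón, Coifman–Meyer [5]; see also [19]). *If $B\in\Psi^1$, then $\|[\phi,B]\|_{L^2\to L^2}\le C\|\phi\|_{W^{1,\infty}}$.*

We also use microlocal defect measures [11]. A bounded, weakly null sequence $z_n$ in $L^2$ with fixed compact support has a subsequence along which $\langle Bz_n,z_n\rangle\to\int b\,d\mu$ for every $B\in\Psi^0$ with principal symbol $b$. Here $\mu$ is a measure on $\mathbb R^d\times\mathbb S^{d-1}$. If a vector field annihilates every $z_n$, its symbol vanishes on the support of $\mu$.

The next statement specializes [18, Theorem 1.3] and the corollary in [20, §1] to the foliation of a ball by spheres.

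**Theorem 2.3.** *Let $d\ge3$ and $u,u',h\in X$. Suppose that the spheres $|x|=r$, $0<r\le1$, are strictly convex for $e^{2u}dx^2$.*

1. *If each ray entering $\Omega$ has the same exit point and exit direction for $u$ and $u'$, then $u=u'$.*
2. *If $h$ integrates to zero along every ray of $u$ through $\Omega$, then $h=0$.*

## 3. The Bayesian Approach

### 3.1. The Prior Distribution

The prior $\pi_0$ is a Borel probability measure on a compact convex set $\mathcal U\subset X$. Compactness means that $\mathcal U$ is closed and bounded in each $C^k$ norm. Random series with bounded, rapidly decaying coefficients give examples.

If $\mathcal U$ has finite dimension $m\geq1$, we identify it with a convex body in $\mathbb R^m$ with Euclidean norm $|\cdot|$.

### 3.2. The Loss Function

There are $N$ experiments, with initial states $f_1,\dots,f_N$. Each wave is recorded during $T=[0,t_*]$ on a bounded open set $D$ disjoint from $\Omega$. The record determines the energy density $|\partial_tv|^2+|\nabla v|^2$ on $D$, and hence the total energy outside $D$.

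To account for the unobserved energy, we collapse $D^c$ to one point. This gives a compact space $\widehat D$ with metric
$$\min\{|x-x'|,\ \mathrm{dist}(x,D^c)+\mathrm{dist}(x',D^c)\}.$$
The use of the boundary as a reservoir of mass follows Figalli and Gigli [10].

Give $T\times\widehat D$ the Euclidean product metric. Let $\mathcal G_j(u)$ be the image in this space of $t_*^{-1}|U_u(t)f_j|^2\,dx\,dt$, and let $\mathcal G=(\mathcal G_1,\dots,\mathcal G_N)$. Data $y$ are $N$-tuples of probability measures on $T\times\widehat D$. Define
$$\mathsf d(y,y')^2=\frac1N\sum_{j=1}^NW_2(y_j,y_j')^2,\qquad \Phi(u;y)=\tfrac12\,\mathsf d(\mathcal G(u),y)^2.$$
Squaring the signal [3] and transporting in both space and time [8] are established choices in seismology. The potential in [7] instead normalizes each trace separately and transports in time only.

We measure multimodality as follows. A set of local minimizers of a loss is *$\eta$-separated* if every continuous path in $\mathcal U$ between two of them rises at least $\eta$ above the larger of their two values.

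### 3.3. The Gibbs Posterior Distribution

At inverse temperature $\beta>0$, the Gibbs posterior is
$$\pi^y(du)\propto e^{-\beta\Phi(u;y)}\pi_0(du).$$
We compare posteriors in the Hellinger distance $d_{\mathrm H}$, the $L^2$ distance between square roots of densities.

For finite-dimensional $\mathcal U$, let $\mathcal P$ be the Metropolis–Hastings kernel with target $\pi^y$ and proposal density
$$J(u,u')=\frac{c_m\,r(u)}{(r(u)+|u'-u|)^{m+1}},\qquad r(u)=2\beta^{-1/2}+\mathsf d(\mathcal G(u),y).\tag{3.1}$$
The normalizing constant $c_m$ depends only on $m$, and proposals outside $\mathcal U$ are rejected. The step length is thus set by the current misfit. Each step costs at most $N$ wave solves.

## 4. Frequency-Uniform Stability of the Gibbs Posterior

### 4.1. Assumptions and Supporting Lemmas

**Assumptions 4.1.** The set $\mathcal U\subset X$ is compact and convex. Each initial state lies in $\mathcal H$, has norm one, is supported in the ball $B_R$, and does not depend on $u$.

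In Sections 4.1 and 4.2, the constants $C$ and $k$ depend only on $\mathcal U$, $R$, $t_*$ and $D$. By mollification we may take the initial states to be smooth in the proofs.

The first lemma tests $W_2$ against a function with bounded second derivatives. It is related to Rio's inequality between $W_2^2$ and the Zolotarev distance, proved in all dimensions in [1]. We also need control of the gradient.

**Lemma 4.2.** *Let $\mu,\nu$ be probability measures on a closed ball $B$, and let $W=W_2(\mu,\nu)$. There is a real function $\phi$ with $\|\phi\|_{W^{2,\infty}(\mathbb R^d)}\le C_B$ such that*
$$\int\phi\,d(\nu-\mu)\ge\tfrac12W^2,\qquad \|\nabla\phi\|_{L^2(\rho)}\le2W+2W_2(\mu,\rho)$$
*for every probability measure $\rho$ on $B$.*

*Proof.* Choose a convex $g$ with $y\in\partial g(x)$ on the support of an optimal coupling. Its Moreau envelope $g_1(z)=\min_x\{g(x)+\frac12|z-x|^2\}$ satisfies $0\le\nabla^2g_1\le I$, and $\nabla g_1(x+y)=y$ on that support.

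Set $\phi(z)=g_1(2z)-|z|^2$. Then $\nabla\phi$ is 2-Lipschitz, and $\nabla\phi(\frac{x+y}2)=y-x$ on the support. Expanding about this midpoint gives
$$\phi(y)-\phi(x)\ge|y-x|^2\Big(1-2\int_{-1/2}^{1/2}|s|\,ds\Big)=\tfrac12|y-x|^2,\qquad|\nabla\phi(x)|\le2|y-x|.$$
Integration proves the first claim and $\|\nabla\phi\|_{L^2(\mu)}\le2W$. Coupling $\mu$ optimally with $\rho$ proves the second. Finally, subtract a constant from $\phi$ and cut it off outside $B$. ∎

**Lemma 4.3.** *Let $B\in\Psi^1$ be matrix-valued, let $\phi\in W^{2,\infty}$ be scalar, and let $\psi\in C_c^\infty$. Then*
$$|\langle[\phi,B]\psi,\psi\rangle|\le C_B\Big(\big\||\nabla\phi|\psi\big\|\,\|\psi\|+\|\nabla^2\phi\|_\infty\|\psi\|_{H^{-1/2}}^2\Big),$$
*where $C_B$ is bounded by a fixed seminorm of the symbol of $B$.*

*Proof.* Write $[\phi,B]=\sum_i(\partial_i\phi)[x_i,B]+\mathcal R$. Since $[x_i,B]\in\Psi^0$, the sum contributes the first term. It remains to show that $\mathcal R$ maps $H^{-1/2}$ to $H^{1/2}$. We may assume $\|\nabla^2\phi\|_\infty\le1$.

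Split the symbol of $B$ into pieces supported where $1+|\xi|\asymp2^j$, $j\ge0$. Their kernels satisfy
$$|\partial_x^\alpha\partial_y^{\alpha'}K_j(x,y)|\le C_B2^{j(d+1+|\alpha|+|\alpha'|)}(1+2^j|x-y|)^{-d-3},\qquad|\alpha|,|\alpha'|\le1.$$
The corresponding piece $\mathcal R_j$ has kernel $rK_j$, where
$$r(x,y)=\phi(x)-\phi(y)-\nabla\phi(x)\cdot(x-y).$$
For the same $\alpha,\alpha'$ we have $|\partial_x^\alpha\partial_y^{\alpha'}r|\le C|x-y|^{2-|\alpha|-|\alpha'|}$. Schur's test therefore gives
$$\|\mathcal R_j\|_{H^{-s'}\to H^s}\le C_B2^{j(s+s'-1)},\qquad s,s'\in\{0,1\}.$$
With Littlewood–Paley projections $\Delta_l$, it follows that
$$\|\Delta_l\mathcal R\Delta_n\|\le C_B\sum_j2^{-j}\min(1,2^{j-l})\min(1,2^{j-n})\le C_B(1+|l-n|)2^{-\max(l,n)}.$$
After multiplication by $2^{(l+n)/2}$, the bound is $C_B(1+|l-n|)2^{-|l-n|/2}$. This is summable in $l-n$, which proves the mapping property. ∎

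The next lemma shows that an infinitesimal change of medium acts on every wave through one first-order operator, up to a remainder that gains a derivative.

**Lemma 4.4.** *Let $u\in\mathcal U$, $h\in X$, $t\in T$ and $\psi=U_u(t)f$. For bounded Lipschitz real $\phi$,*
$$\frac d{ds}\Big|_{s=0}\int\phi\,d\rho_{u+sh}(t)=\langle[\phi,A_1+A_{-1}]\psi,\psi\rangle,\tag{4.1}$$
*where $A_1\in\Psi^1$ and $A_{-1}:H^{-1/2}\to H^{1/2}$ do not depend on $f$ or $\phi$. The norm of $A_{-1}$ and any fixed seminorm of $A_1$ are at most $C\|h\|_{C^k}$, for some $C$ and $k$.*

*Proof.* Drop the subscript $u$. The derivative of $L_{u+sh}$ at $s=0$ is
$$\dot L=-(HL+LH),\qquad H=\mathrm{diag}(h,0).$$
By Duhamel's formula the derivative of the wave is $A\psi$, where
$$A=\int_0^tU(\tau)\dot LU(-\tau)\,d\tau.$$
This operator is skew-symmetric, so the left side of (4.1) equals $\langle[\phi,A]\psi,\psi\rangle$. We must decompose $A$.

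Choose a self-adjoint $\Lambda\in\Psi^1$ with principal symbol $c|\xi|$ and $\Lambda^2\equiv S^*S$, and a self-adjoint parametrix $Q$ of $\Lambda$. For $a=\pm1$ put
$$E_a(p,q)=2^{-1/2}(p+iaQS^*q).$$
Its principal symbol is $2^{-1/2}(1,a\hat\xi)$, which does not depend on $u$. Direct calculation gives
$$E_aE_b^*\equiv\delta_{ab},\qquad E_aL\equiv ia\Lambda E_a,\qquad\Pi:=\sum_aE_a^*E_a=\mathrm{diag}(1,SQ^2S^*).\tag{4.2}$$
By Duhamel's formula, $E_aU(\tau)\equiv e^{ia\tau\Lambda}E_a$. Since $SQ^2S^*S\equiv S$ and $\nabla=Sc^{-1}$, we have $\Pi\equiv I$ on $\mathcal H$ and $\Pi\dot L\equiv\dot L$. Taking adjoints gives $\dot L\Pi\equiv\dot L$.

Using these identities and $E_aHE_b^*=h/2$, we obtain
$$A\equiv\sum_{a,b}E_a^*\Big(\int_0^te^{ia\tau\Lambda}M_{ab}e^{-ib\tau\Lambda}\,d\tau\Big)E_b,\qquad M_{ab}=-\tfrac i2(a\Lambda h+bh\Lambda).$$
For $b=a$, Theorem 2.1 shows that the integral is $\equiv B_a$ for some $B_a\in\Psi^1$. Define
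$$A_1=\sum_aE_a^*B_aE_a.\tag{4.3}$$

For $b=-a$, the leading symbols cancel and $M_{ab}=-\frac{ia}2[\Lambda,h]\in\Psi^0$. Set $K=M_{ab}Q/(2ia)\in\Psi^{-1}$. Then $M_{ab}=ia(\Lambda K+K\Lambda)+K'$ with $K'\in\Psi^{-1}$, and the integral equals
$$e^{iat\Lambda}Ke^{iat\Lambda}-K+\int_0^te^{ia\tau\Lambda}K'e^{ia\tau\Lambda}\,d\tau.$$
Each term maps $H^{-1/2}$ to $H^{1/2}$, and hence so does $A_{-1}=A-A_1$.

The operators $\Lambda$, $Q$, $E_a$ and the remainders in (4.2) stay in bounded sets as $u$ ranges over $\mathcal U$. The function $h$ enters only linearly, as a multiplication operator. This gives the stated bounds. ∎

### 4.2. Stability with Respect to the Medium

**Theorem 4.5** (Stability). *Let Assumptions 4.1 hold. There are $k$ and $C$, independent of the initial state, such that for all $u,u'\in\mathcal U$ and $t\in T$,*
$$W_1(\rho_u(t),\rho_{u'}(t))\le C\varepsilon,\qquad W_2(\rho_u(t),\rho_{u'}(t))^2\le C\varepsilon(\varepsilon+\lambda),$$
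*where $\varepsilon=\|u-u'\|_{C^k}$ and $\lambda$ is the mean wavelength of the initial state.*

*Proof.* For $0\le s\le1$, let $\psi_s$ and $\rho_s$ be the wave and its energy density at time $t$ in the medium $u+s(u'-u)$. By finite speed of propagation they are supported in a fixed ball.

A 1-Lipschitz function on that ball extends, after subtraction of a constant, to a function with $\|\phi\|_{W^{1,\infty}}\le C$. Lemma 4.4 and Theorem 2.2 give $|\partial_s\int\phi\,d\rho_s|\le C\varepsilon$. Duality proves the first estimate.

For the second, note that $\|\psi_s\|_{H^{-1/2}}^2\le C\lambda$, and that multiplication by $\phi$ has norm at most $C\|\phi\|_{W^{1,\infty}}$ on $H^{\pm1/2}$. Lemmas 4.3 and 4.4 then give
$$\Big|\partial_s\int\phi\,d\rho_s\Big|\le C\varepsilon\big(\|\nabla\phi\|_{L^2(\rho_s)}+\lambda\|\phi\|_{W^{2,\infty}}\big).\tag{4.4}$$
Let $s_0$ maximize the continuous function $s\mapsto W_2(\rho_0,\rho_s)$, and call the maximum $W$. Take $\phi$ from Lemma 4.2 for the pair $\rho_0,\rho_{s_0}$. By maximality, $\|\nabla\phi\|_{L^2(\rho_s)}\le4W$ for every $s$. Integrating (4.4) over $[0,s_0]$ yields
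$$\tfrac12W^2\le C\varepsilon(W+\lambda).$$
Young's inequality gives $W^2\le C\varepsilon(\varepsilon+\lambda)$. ∎

The quotient map onto $\widehat D$ is 1-Lipschitz, and the space-time measures can be coupled at equal times. If $\lambda$ bounds the mean wavelengths of all the $f_j$, we therefore have
$$W_1(\mathcal G_j(u),\mathcal G_j(u'))\le C\varepsilon,\qquad\mathsf d(\mathcal G(u),\mathcal G(u'))^2\le C\varepsilon(\varepsilon+\lambda).\tag{4.5}$$

**Theorem 4.6** (Well-posedness and modes). *Let Assumptions 4.1 hold. The posterior $\pi^y$ exists. The following statements hold with constants independent of the initial states, their number, the data, the prior and $\beta$.*

1. *$|\Phi(u;y)-\Phi(u';y)|\le C\|u-u'\|_{C^k}$.*
2. *$d_{\mathrm H}(\pi^y,\pi^{y'})\le C\beta\,\mathsf d(y,y')$ and $d_{\mathrm H}(\pi^{\mathcal G(u)},\pi^{\mathcal G(u')})\le C\beta\|u-u'\|_{C^k}$.*
3. *For each $\eta>0$ there is $n(\eta)<\infty$ such that every $\eta$-separated set of local minimizers of $\Phi(\cdot;y)$ has at most $n(\eta)$ elements. If $\dim\mathcal U=m$, one may take $n(\eta)=(1+C/\eta)^m$.*

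*Proof.* Part 1 follows from (2.1) and (4.5). In particular $\Phi$ is bounded and continuous, so $\pi^y$ exists.

In the two cases of part 2, the same estimates show that the potentials differ uniformly by at most $b$, where $b=C\mathsf d(y,y')$ or $b=C\|u-u'\|_{C^k}$. The logarithm of the ratio of the posterior densities is then bounded by $2\beta b$. This gives $d_{\mathrm H}\le\sqrt2\beta b$.

For part 3, apply part 1 along the segment between two of the minimizers. Their $C^k$ distance must be at least $\eta/C$. Their number is thus bounded by a packing number of the compact set $\mathcal U$. ∎

### 4.3. Application to Full Waveform Inversion

We now specify an acquisition for which (4.5) has a converse. From here on, constants may depend on this acquisition, but never on the wavelet.

**Assumptions 4.7.**

1. The dimension is $d=3$, the set $\mathcal U\subset X$ is compact and convex, and there is $\kappa>0$ such that $1+x\cdot\nabla u\ge\kappa$ for all $u\in\mathcal U$.
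2. The receivers fill $D=\{3<|x|<4\}$, and $t_*\ge8+2/\kappa$.
3. The sources are the first $N$ points of a fixed sequence $(x_j)$ dense in $D$. Experiment $j$ starts from rest with forcing $w(t+2)\delta(x-x_j)$, where the wavelet $w\in H_0^1(0,1)$ is real and $\|w'\|^2=2\pi$.

The inequality in the first item is the Herglotz condition $\partial_r(r/c)>0$, imposed without radial symmetry. It is convex in $u$ and permits conjugate points [18].

Along a ray with momentum normalized by $c|\xi|=1$, Hamilton's equations give
$$\frac d{dt}|x|^2=2c^2\,x\cdot\xi,\qquad\frac d{dt}(x\cdot\xi)=1+x\cdot\nabla u\ge\kappa.$$
Thus spheres are strictly convex, and Theorem 2.3 applies. In $\Omega$ we have $|x\cdot\xi|\le|x|/c\le1$, so a ray spends at most time $2/\kappa$ there. Every ray through $\Omega$ can therefore be started in $D$ and returns to $D$ before time $t_*$.

For a source at $x_0\in D$, write $x=x_0+r\theta$. Up to time zero the wave is $w(t+2-r)/(4\pi r)$ and has not reached $\Omega$. Its state at time zero is
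$$f=\frac{w'(2-r)}{4\pi r}(1,-\theta)-\frac{w(2-r)}{4\pi r^2}(0,\theta).\tag{4.6}$$
Integration by parts gives $\|f\|^2=\|w'\|^2/2\pi=1$, so Assumptions 4.1 hold with $R=6$. The mean wavelength $\lambda$ depends only on $w$. It is of order $1/\omega$ for normalized wavelets proportional to $w_0(\omega t)$ or $w_0(t)\cos\omega t$, with $w_0$ smooth.

For $\phi\in C_c^\infty(D)$, define the average over the wavefront
$$M_u(t;x_0,\phi)=\frac1{4\pi}\int_{\mathbb S^2}\phi(\gamma_u(t;x_0,\theta))\,d\theta.$$

**Lemma 4.8.** *Let Assumptions 4.7 hold. Let $w_n$ be wavelets with $\lambda_n\to0$, such that the probability measures $|w_n'(2-r)|^2dr/2\pi$ on $[1,2]$ converge weakly to $\nu$. Fix a source $x_0\in D$ and $\phi\in C_c^\infty(D)$. The corresponding energy densities satisfy*
$$\int\phi\,d\rho_{n,u}(t)\longrightarrow\int M_u(t+r;x_0,\phi)\,\nu(dr)$$
*uniformly on $\mathcal U\times T$. If $\mathcal U$ is finite-dimensional, the gradients in $u$ also converge uniformly.*

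*Proof.* We use the notation of Lemma 4.4. The order $-1$ symbol of $[\phi,E_a]E_b^*$ is a multiple of $\sum_i\partial_i\phi\,(\partial_{\xi_i}\hat\xi)\cdot\hat\xi=0$. Hence $E_a\phi E_b^*=\delta_{ab}\phi$ modulo $\Psi^{-2}$. By (4.3),
$$E_a[\phi,A_1]E_b^*=\delta_{ab}[\phi,B_a]\quad\text{modulo }\Psi^{-1}.$$
Inserting $\Pi\equiv I$ on $\mathcal H$, we find for fixed $h$ that
$$\begin{aligned}\int\phi\,d\rho_{n,u}(t)&=\sum_a\langle e^{-iat\Lambda}\phi\,e^{iat\Lambda}E_af_n,E_af_n\rangle+O(\lambda_n),\\ \partial_h\int\phi\,d\rho_{n,u}(t)&=\sum_a\langle e^{-iat\Lambda}[\phi,B_a]e^{iat\Lambda}E_af_n,E_af_n\rangle+O(\lambda_n).\end{aligned}\tag{4.7}$$
By Theorem 2.1 the conjugated operators have order zero. As $(u,t)$ varies, their principal symbols have a common compact support and range over a precompact subset of $C^\infty(\mathbb R^3\times\mathbb S^2)$.

Since $\lambda_n\to0$, the states $f_n$ are weakly null. Thus $w_n'\rightharpoonup0$ and $\|w_n\|\to0$. Put $z_n=w_n'(2-r)/(4\pi r)$. By (4.6), $f_n=(1,-\theta)z_n+o(1)$ in $L^2$.

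The functions $z_n$ are annihilated by the angular vector fields, so any defect measure lies on $\hat\xi=\pm\theta$. They are real, so it gives equal weight to the two signs. Its spatial marginal is $\frac12\nu(dr)\,d\theta/4\pi$. This determines it uniquely.

Multiplication by the squared symbol $\frac12(1-a\hat\xi\cdot\theta)^2$ shows that $E_af_n$ has defect measure $\frac12\nu(dr)\,d\theta/4\pi$, carried by $\hat\xi=-a\theta$. The group $e^{iat\Lambda}$ moves such a point along the ray with initial direction $-a\hat\xi=\theta$. The first line of (4.7) therefore has the asserted limit.

The quadratic forms in (4.7) are equicontinuous in the symbol. By precompactness, both lines converge uniformly in $(u,t)$. In finite dimensions, the uniform limit of the gradients is the gradient of the limit. ∎

Energy measurements do not say which ray produced an arrival. The next lemma recovers this information by varying the source position.

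**Lemma 4.9.** *Let Assumptions 4.7 hold, and let $u,u'\in\mathcal U$ and $h\in X$.*

1. *If $M_u=M_{u'}$ for all $t\in T$, $x_0\in D$ and $\phi\in C_c^\infty(D)$, then $u=u'$.*
2. *If $\partial_hM_u=0$ for all these arguments, then $h=0$.*

*Proof.* Consider the map between six-dimensional manifolds
$$F_u(x_0,t,\theta)=(x_0,\gamma_u(t;x_0,\theta)),\qquad t\in T.$$
It is proper, so by Sard's theorem its critical values form a relatively closed null set in $D\times D$. Near a regular value $(x_0,x)$ with $x\ne x_0$, there are finitely many connecting rays. Their travel times $\tau_i(x_0,x)$ are smooth. The first variation formula gives
$$\nabla_{x_0}\tau_i=-\theta_i,\qquad\nabla_x\tau_i=\dot\gamma_u(\tau_i;x_0,\theta_i),\tag{4.8}$$
where $\theta_i$ is the initial direction.

Two different rays with the same travel time have different initial directions. By (4.8), the sets $\{\tau_i=\tau_j\}$, $i\ne j$, are therefore nowhere dense. Call a regular value off the diagonal *good* if its travel times are distinct. Good pairs form an open dense set. Near a good pair, the distribution kernel of $M_u$ in $(t,x_0,x)$ is
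$$\sum_i\alpha_i(x_0,x)\,\delta(t-\tau_i(x_0,x)),\qquad0<t<t_*,\tag{4.9}$$
with smooth positive weights $\alpha_i$.

Conjugate times along a ray are isolated, so $F_u$ is a local diffeomorphism on an open dense set. Consequently, the preimage of any open dense subset of $D\times D$ is dense in $F_u^{-1}(D\times D)$.

For part 1, take a pair that is good for both media. By (4.9), each travel time $\tau_i<t_*$ of $u$ agrees near this pair with a travel time of $u'$. By (4.8), the corresponding rays have the same initial and final directions. Density and continuity now give
$$(\gamma_u,\dot\gamma_u)(t;x_0,\theta)=(\gamma_{u'},\dot\gamma_{u'})(t;x_0,\theta)$$
whenever $t<t_*$, $x_0\in D$ and $\gamma_u(t;x_0,\theta)\in D$. Rays are straight outside $\Omega$, so their exit points and exit directions agree. Theorem 2.3 gives $u=u'$.

For part 2, the implicit function theorem shows that (4.9) persists near a good pair for $u+sh$ with $s$ small, with smooth dependence on $s$. Its derivative is
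$$\sum_i\big(\dot\alpha_i\,\delta(t-\tau_i)-\alpha_i\dot\tau_i\,\delta'(t-\tau_i)\big).$$
The times are distinct, so vanishing forces $\dot\tau_i=0$ whenever $\tau_i<t_*$. By Fermat's principle, $\dot\tau_i$ is the integral of $h$ along the ray. By density, all ray integrals of $h$ vanish, and Theorem 2.3 gives $h=0$. ∎

**Theorem 4.10** (Inverse stability). *Let Assumptions 4.7 hold.*

1. *For each $\eta>0$ there are $N$ and $\lambda_0,\zeta_0>0$ such that, for every wavelet with $\lambda<\lambda_0$ and all $u,u'\in\mathcal U$,*
$$\|u-u'\|_{C^k}\ge\eta\quad\Longrightarrow\quad\mathsf d(\mathcal G(u),\mathcal G(u'))\ge\zeta_0.$$
2. *If $\mathcal U$ is finite-dimensional, there are $N$ and $\lambda_0,C>0$ such that, for every wavelet with $\lambda<\lambda_0$ and all $u,u'\in\mathcal U$,*
$$C^{-1}|u-u'|\le\mathsf d(\mathcal G(u),\mathcal G(u'))\le C(|u-u'|+\lambda).$$

*Proof.* We start with part 2, whose upper bound follows from (4.5). For the lower bound we use a standard compactness argument, as in [2], while letting the wavelet vary.

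Since $\mathsf d\ge N^{-1/2}\max_{j\le N}W_2$, failure would give wavelets with $\lambda_n<1/n$ and pairs $u_n\ne u_n'$ such that
$$\max_{j\le n}W_2\big(\mathcal G_j^{(n)}(u_n),\mathcal G_j^{(n)}(u_n')\big)\le|u_n-u_n'|/n.\tag{4.10}$$
Here $\mathcal G^{(n)}$ is the forward map for the $n$th wavelet. Pass to a subsequence along which Lemma 4.8 applies and
$$u_n\to u,\qquad u_n'\to u',\qquad\frac{u_n-u_n'}{|u_n-u_n'|}\to h\ne0.$$

Fix $j$ and $\phi\in C_c^\infty(D)$. Put $F(t)=(M_u-M_{u'})(t;x_j,\phi)$ if $u\ne u'$, and $F(t)=\partial_hM_u(t;x_j,\phi)$ if $u=u'$. For smooth $\chi$, the function $\chi(t)\phi(x)$ is Lipschitz on $T\times\widehat D$. Test (4.10) against it, dividing by $|u_n-u_n'|$ in the second case. Lemma 4.8 gives
$$\int F(t+r)\,\nu(dr)=0,\qquad t\in T.$$

The function $F$ is continuous and vanishes for $t\le2$, because no ray has yet reached $\Omega$. Extend it by zero to negative times. The last identity then holds for all $t\le t_*$.

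Titchmarsh's convolution theorem states that, for nonzero measures with supports bounded below, the left endpoints of the supports add under convolution. The reflection of $\nu$ is supported in $[-2,-1]$, so $F=0$ on $T$. Since $(x_j)$ is dense, the same holds for every source in $D$. Lemma 4.9 gives $u=u'$ in the first case and $h=0$ in the second. Both are contradictions.

If part 1 failed, we would have pairs with $\|u_n-u_n'\|_{C^k}\ge\eta$ for which the left side of (4.10) tends to zero. Compactness of $\mathcal U$ gives limits $u\ne u'$, and the first case above applies unchanged. ∎

### 4.4. Consistency and Sampling

**Theorem 4.11.** *Let Assumptions 4.7 hold, and let $u^\dagger\in\mathcal U$ be the true medium.*

1. *Suppose that $u^\dagger$ lies in the support of $\pi_0$. Given $\eta>0$, take $N,\lambda_0,\zeta_0$ from Theorem 4.10(1). If $\lambda<\lambda_0$ and $\mathsf d(y,\mathcal G(u^\dagger))\le\zeta_0/4$, then*
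$$\pi^y(\|u-u^\dagger\|_{C^k}\ge\eta)\le Ce^{-\beta\zeta_0^2/8},$$
*with $C$ independent of the wavelet, $y$ and $\beta$.*

2. *Suppose that $\mathcal U$ is finite-dimensional and that $\pi_0$ has a density bounded above and below by positive constants. Take $N,\lambda_0$ from Theorem 4.10(2), and assume*
$$\lambda<\lambda_0,\qquad\lambda\le\zeta\le1,\qquad\mathsf d(y,\mathcal G(u^\dagger))\le\zeta,\qquad\beta=\zeta^{-2}.$$
*Then, for all $K\ge0$ and $n\ge0$,*
$$\pi^y(|u-u^\dagger|>K\zeta)\le Ce^{-K^2/C},\qquad\sup_{u\in\mathcal U}\|\mathcal P^n(u,\cdot)-\pi^y\|_{\mathrm{TV}}\le C\zeta^{-1}e^{-n/C},$$
*with $C$ independent of the wavelet, $u^\dagger$, $y$ and $\zeta$.*

*Proof.* On the event in part 1 we have $\mathsf d(\mathcal G(u),y)\ge3\zeta_0/4$. By (4.5), this distance is at most $\zeta_0/2$ on a neighborhood of $u^\dagger$ that does not depend on the wavelet. That neighborhood has positive prior mass. Comparing the posterior weights of the two sets proves part 1.

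For part 2, put $V(u)=r(u)/\zeta$, with $r$ from (3.1). Then $V\ge2$ and $\beta\Phi=(V-2)^2/2$. Theorem 4.10 and the triangle inequality give a constant $b\ge1$ such that
$$b^{-1}\Big(1+\frac{|u-u^\dagger|}\zeta\Big)\le V(u)\le b\Big(1+\frac{|u-u^\dagger|}\zeta\Big).\tag{4.11}$$
By convexity, $\mathcal U\cap B(u^\dagger,s)$ has volume at least $s^m/C$ for $s$ in any fixed bounded interval. The normalizing constant of the posterior is therefore at least $\zeta^m/C$. The tail estimate follows from (4.11) by Gaussian integration.

For the mixing bound, consider a proposed move from $u$ to $u'\in\mathcal U$. Write $V=V(u)$, $V'=V(u')$ and $z=|V'-V|$. By (3.1), the ratio $J(u',u)/J(u,u')$ is at most $V'/V$ if $V'\ge V$, and at least $V'/V$ if $V'\le V$. The two values of $\beta\Phi$ differ by at least $z^2/2$. Hence the acceptance probability $\alpha$ satisfies
$$\alpha\le C(1+z)e^{-z^2/2}\ \text{ if }V'\ge V,\qquad\alpha\ge1/C\ \text{ if }V'\le V.$$
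In particular, the expected positive part of the increment of $V$ is bounded by a constant.

Suppose $V\ge4b$. By (4.11), every point of $\mathcal U\cap B(u^\dagger,r(u)/4b)$ has $V'\le V/2$ and lies within $Cr(u)$ of $u$. This set has volume at least $r(u)^m/C$, because $r$ is bounded. The proposal density on it is at least $r(u)^{-m}/C$. So $V$ is at least halved with probability bounded below. Enlarging the additive constant to cover $V<4b$, we obtain
$$\mathcal PV\le(1-\epsilon_0)V+K_0$$
with uniform constants $\epsilon_0\in(0,1)$ and $K_0$.

Now suppose $V\le3K_0/\epsilon_0$. For $u'\in\mathcal U\cap B(u^\dagger,\zeta)$, both $V$ and $V'$ are bounded, so $J(u,u')\ge\zeta^{-m}/C$ and $\alpha\ge1/C$. Thus $\mathcal P(u,\cdot)$ dominates a fixed multiple of the uniform distribution on this set.

These are the drift and minorization conditions of Harris' theorem [13, Theorem 1.3]. It gives $b_0>0$ such that $\mathcal P$ contracts the distance $\int(1+b_0V)\,d|\mu_1-\mu_2|$ by a factor less than one. Both $b_0$ and the factor depend only on the constants in those two conditions. Since $\pi^y$ is invariant and $V\le C/\zeta$, the mixing bound follows. ∎

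**Remark 4.12.** With $\zeta=\lambda$, part 2 gives accuracy $O(\lambda)$ after $O(\log(1/\lambda))$ wave solves, without an initial guess. This counts solves and not the cost of each solve. The constants come partly from compactness and may grow very quickly with $m$. We do not claim that the posterior is unimodal.

## 5. Examples

Both examples have $d=1$ and $\mathcal U=\{sh:0\le s\le1\}$.

### 5.1. The Trace-by-Trace Loss

Huerta and Motamed [14] observe that trace-by-trace transport remains sensitive to oscillations across receivers. The following construction shows that this defeats Theorem 4.6(3).

Let $\sigma:\mathbb R\to(0,\infty)$ be strictly convex, such as the exponential, the softplus, or a square plus a positive constant. Let $P_\sigma$ apply $\sigma$ to a trace and normalize the result to unit mass in time. The potential of [7], applied to the traces $p_s=\partial_tv$ with true medium $s=0$, is
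$$\Phi^{\mathrm{tr}}(s)=\tfrac12\int_DW_2\big(P_\sigma p_s(x,\cdot),P_\sigma p_0(x,\cdot)\big)^2\,dx.$$

Take $D=(1,2)$ and $T=[0,6]$. Choose $h\ge0$ so that the strictly increasing delay $\tau(s)=\int(e^{sh}-1)\,dx$ has $\tau(1)=1$. Let $\chi_1,\chi_2\geq0$ be smooth and positive exactly on $(-4,-2)$ and $(7,9)$, respectively. Use the initial state
$$f=\big(\chi_1(x)(1,-1)+\chi_2(x)(1,1)\big)\cos\omega x.$$
We scale the $\chi_i$ so that $\|f\|\to1$. Exact normalization does not affect the limits below.

One-dimensional geometric optics gives, uniformly on $D\times T$ and in $s$,
$$p_s=\chi_1(x+\tau-t)\cos\omega(x+\tau-t)+\chi_2(x+t)\cos\omega(x+t)+O(1/\omega).\tag{5.1}$$
The function $\bar\sigma(A)=\frac1{2\pi}\int_0^{2\pi}\sigma(A\cos z)\,dz$ is even and strictly convex, so it is strictly increasing for $A\ge0$. Let $q_{s,x,\varphi}$ be the probability density on $T$ proportional to
$$\bar\sigma\big(|\chi_1(x+\tau(s)-t)+e^{i\varphi}\chi_2(x+t)|\big).$$
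Averaging the oscillation in $t$ shows that $P_\sigma p_s(x,\cdot)$ is within $o(1)$ of $q_{s,x,2\omega x+\omega\tau(s)}$ in $W_2$, uniformly in $s$ and $x$. Averaging next in $x$ gives $\Phi^{\mathrm{tr}}(s)=H(s,\omega\tau(s))+o(1)$ uniformly, where
$$H(s,\alpha)=\frac1{4\pi}\int_D\int_0^{2\pi}W_2(q_{s,x,\varphi+\alpha},q_{0,x,\varphi})^2\,d\varphi\,dx.$$

The function $H$ is continuous and $2\pi$-periodic in $\alpha$, and $H(0,0)=0$. For $x\in(3/2,2)$, the two pulses overlap during part of $T$. The unnormalized densities for $\varphi=0$ and $\varphi=\pi$ differ during the overlap and agree elsewhere, so they are not proportional. Hence $\eta:=H(0,\pi)/4>0$.

On a fixed interval $[0,s_0]$ and for large $\omega$, we thus have $\Phi^{\mathrm{tr}}\le\eta$ where $\omega\tau(s)\in2\pi\mathbb Z$, and $\Phi^{\mathrm{tr}}\ge3\eta$ where $\omega\tau(s)\in\pi+2\pi\mathbb Z$. This produces at least $\omega/C$ local minimizers that are $\eta$-separated. For the same waves and receivers, Theorem 4.6 bounds the corresponding number for $\Phi$ independently of $\omega$.

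### 5.2. Both Terms in the Stability Estimate Are Needed

Take $\chi_2=0$ above. As $\omega\to\infty$, the energy densities at $t=6$ converge weakly to translates of one another by $\tau(s)$. Thus $W_2\to\tau(s)\asymp s$ while $\lambda\to0$, and the term $\varepsilon^2$ in (1.1) cannot be dropped.

For the term $\varepsilon\lambda$, let $h(x)=-x$ near the origin and write $\psi_\pm=(p\mp q)/\sqrt2$. Choose an odd $g\in C_c^\infty(\mathbb R)$ with $\|g\|^2+\|g'\|^2=1$. For small $\ell$, take
$$\psi_+(0)=\ell^{-1/2}g'(x/\ell),\qquad\psi_-(0)=\ell^{-1/2}g(x/\ell).$$
Both profiles have mean zero, so $\lambda\asymp\ell$. The wave equation gives
$$\frac d{dt}\big(\|\psi_-\|^2-\|\psi_+\|^2\big)=2\int c'\psi_+\psi_-\,dx.$$
At $s=0$ the components travel with velocities $\pm1$. Therefore, at $t=1$,
$$\partial_s\big|_{s=0}\big(\|\psi_-\|^2-\|\psi_+\|^2\big)=\ell\iint_{a<b}g'(a)g(b)\,da\,db=\ell\|g\|^2.$$

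At $s=0$ and $t=1$, the component $\psi_\pm$ is supported near $\pm1$. The left side is thus also the derivative of the energy in $\{x<0\}$ minus the energy in $\{x>0\}$. A mass $\frac12s\ell\|g\|^2+o(s)$ must travel a distance of at least $1/2$, and so
$$\liminf_{s\downarrow0}\frac{W_2(\rho_0(1),\rho_{sh}(1))^2}s\ge\frac{\ell\|g\|^2}8\asymp\lambda.$$

## 6. Conclusion

In smooth media, wave energy depends on the velocity in a Lipschitz manner in $W_1$, and in $W_2$ up to one wavelength, whatever the geometry of the rays. This bounds the number of deep local minima of the space-time energy loss uniformly in frequency. For three-dimensional Herglotz media with a surrounding acquisition the estimate has a converse, which in finite dimensions leads to mixing in logarithmically many wave solves. The expectation of Dunlop and Yang therefore holds in a precise form for this loss, while the same uniform statement can fail trace by trace.

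The proofs do not cover discontinuous media, such as those generated by level-set priors, and they give no useful dependence of the mixing time on the number of parameters.
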